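# Two Rate Barriers for Monotone Spline-Type Estimators of the Mean Function with Panel Count Data

Claude

*Autonomous unpublished manuscript*

## Summary

The estimators of Lu, Zhang & Huang (2007) enforce monotonicity by giving nonnegative coefficients to basis functions that increase locally. We determine how far this method can be taken when the mean function has smoothness $r>7/2$ and its derivative has no prescribed positive lower bound. Visits are separated and bounded in number, their density is bounded above and below, and expected counts between visits are bounded below. The basis functions may have any shape, provided that each increases on at most $m$ consecutive knot intervals. They may depend on the visit times but not on the counts.

If $m=o(\log n)$, the likelihood and pseudolikelihood estimators have worst-case error at least $n^{-7/16-o(1)}$. If $m=o\{(\log n)^2/(\log\log n)^3\}$, it is at least $n^{-11/24-o(1)}$. There is no third barrier: the minimax rate $n^{-r/(2r+1)}$ is attained with $m=O(\log n)$ when $r\le 11/2$, and with $m=(\log n)^{2+o(1)}$ for every larger $r$. The main step shows that the cyclic polytope on $N$ equally spaced points has extension complexity $(\log N)^{2+o(1)}$ in every fixed dimension $d\ge4$. The bounds previously known to us are of order $\log N$ and $(\log N)^{\lfloor d/2\rfloor}$.

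*Some key words:* Counting process; Cyclic polytope; I-spline; Lower bound; Minimax rate; Nonnegative rank; Sieve estimator.

## 1 Introduction

This article concerns the limits of a standard way of estimating a monotone function, in the setting of panel count data. Such data arise when a recurrent event, such as the return of a tumour, is counted only at occasional clinic visits. The target is the expected cumulative count $\Lambda_0(t)$.

Sun & Kalbfleisch (1995) estimated $\Lambda_0$ by isotonic regression, and Wellner & Zhang (2000) studied pseudolikelihood and likelihood estimators under a Poisson working model. Lu et al. (2007) maximised the same criteria over functions
$$\Lambda(t)=\sum_{j=1}^q\alpha_jI_j(t),\qquad \alpha_j\ge0,$$
where the $I_j$ are the I-splines of Ramsay (1988). They obtained the rate $n^{-r/(2r+1)}$ for smoothness $r$, assuming that $\Lambda_0'\ge C_0>0$. The method is attractive because its only constraints are signs, and because only a few coefficients govern the intensity at any one time.

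These two features conflict when the intensity may come close to zero. De Boor & Daniel (1974) showed that splines with nonnegative B-spline coefficients may approximate a smooth nonnegative function only to second order. The cone of all monotone splines has no such defect (DeVore, 1977), and exact shape constraints can be imposed by conic programming (Papp & Alizadeh, 2014). Meyer (2008) and Lebair & Shen (2015) give upper bounds for regression splines with constrained coefficients. These results leave open what sign constraints can achieve when the shapes, number and overlap of the basis functions are all free.

We answer this question for every $r>7/2$, up to powers of $\log\log n$ in the overlap. One near-zero of the intensity forces an overlap of order $\log n$. Once $r>11/2$, two neighbouring near-zeros force an overlap of order $(\log n)^{2-o(1)}$. One might expect a third to cost another logarithm, but no further power of $\log n$ is ever needed.

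The underlying question is how many nonnegative functions on $N$ equally spaced points are needed to generate all polynomials of degree $d$ that are nonnegative there. For $d=2$ the answer is of order $\log N$; see Ben-Tal & Nemirovski (2001) and Hrubeš (2012) for closely related results. Bogomolov et al. (2015) proved the upper bound $O\{(\log N)^{\lfloor d/2\rfloor}\}$ for fixed $d$. They noted that no matching lower bound was available, and that purely combinatorial arguments cannot give more than order $d^2\log N$. Fawzi (2019) found a qualitative obstruction at degree four, namely the absence of a second-order cone representation. We show that the exponent of $\log N$ is two for every $d\ge4$. This improves the lower bound for all $d\ge4$ and the upper bound for all $d\ge6$.

Section 2 defines the estimators. Section 3 states the statistical results, and section 4 states the result on polynomials. Section 5 discusses their scope. The proofs are in the Appendix.

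## 2 Monotone Sieve Estimators of the Mean Function

Let $\mathbb N$ be a counting process with mean function $\Lambda_0$, observed at times $T_1<\cdots<T_K$ in $[\sigma,\tau]$, where $\sigma>0$. We choose the unit of time so that $\tau-\sigma=1$. The data are $n$ independent copies of $\{K,T,\mathbb N(T_1),\ldots,\mathbb N(T_K)\}$, with empirical measure $\mathbb P_n$.

For the pseudolikelihood put $\Delta_j\Lambda=\Lambda(T_j)$. For the likelihood put $\Delta_1\Lambda=\Lambda(T_1)$ and $\Delta_j\Lambda=\Lambda(T_j)-\Lambda(T_{j-1})$ for $j\ge2$. With $0\log0=0$, both criteria take the form
$$l_n(\Lambda)=\mathbb P_n\sum_{j=1}^K(\Delta_j\mathbb N\,\log\Delta_j\Lambda-\Delta_j\Lambda).\tag{1}$$

A *monotone basis of order $m$* consists of distribution functions $\phi_1,\ldots,\phi_q$ and knots $t_1\le\cdots\le t_{q+m}$ such that $\phi_j$ puts all its mass on the *window* $[t_j,t_{j+m}]$. The functions need not be smooth or linearly independent. The associated sieve is
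$$\Big\{\alpha_0+\sum_{j=1}^q\alpha_j\phi_j:\ \alpha_0,\ldots,\alpha_q\ge0\Big\}.\tag{2}$$
Integrated M-splines of order $m$, with arbitrary knots, are an example. Appending a knot shows that a basis of order $m$ also has order $m+1$.

An *estimator* $\hat\Lambda$ is any maximiser of (1) over (2) at which (1) is finite. All results apply to both criteria. The lower bounds also hold, with the same proof, if $\alpha_0$ is omitted.

## 3 Asymptotic Results

Error is measured, as in Wellner & Zhang (2000), by the norm $\|\cdot\|$ of $L_2(\mu)$, where $\mu(B)=E\sum_{j\le K}1(T_j\in B)$.

Let $\mathcal F(r,A)$ be the set of nondecreasing functions on $[\sigma,\tau]$ with the following properties. The derivatives of orders $0,\ldots,\lceil r\rceil-1$ are bounded by $A$. The last of these is Hölder continuous with exponent $r+1-\lceil r\rceil$ and constant $A$. Finally, with $\gamma$ as in Condition 1 below,
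$$\Lambda(\sigma)\ge1/A,\qquad \Lambda(t)-\Lambda(s)\ge1/A\quad(t-s\ge\gamma).$$
Thus the intensity may vanish, but not throughout an interval between visits.

*Condition 1.* The pair $(K,T)$ is independent of $\mathbb N$, the number $K$ is bounded, and consecutive visits are at least $\gamma>0$ apart.

*Condition 2.* The measure $\mu$ has a density bounded away from zero and infinity on $[\sigma,\tau]$.

*Condition 3.* The mean function belongs to $\mathcal F(r,A)$, and $E\mathbb N(\tau)^2\le A+A^2$.

The moment bound holds for every Poisson process with mean in $\mathcal F(r,A)$. To cover the choice of a basis by an information criterion or by cross-validation, we state the lower bounds for a whole list of bases at once.

**Theorem 1** (*Two barriers*). *Suppose that Conditions 1 and 2 hold, that $\mathbb N$ is Poisson, that $r>7/2$, and that $A$ is sufficiently large given $r$ and $\gamma$. Consider a list of at most $B_n$ monotone bases of order $m_n$, where $\log B_n=o(n^\eta)$ for every $\eta>0$. The list may depend on the visit times but not on the counts. Let $\epsilon>0$.*

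*(a) If $m_n=o(\log n)$, there are $\Lambda_{0n}\in\mathcal F(r,A)$ under which, with probability tending to one, every estimator from every basis in the list satisfies*
$$\|\hat\Lambda-\Lambda_{0n}\|\ge n^{-7/16-\epsilon}.$$

*(b) If $m_n=o\{(\log n)^2/(\log\log n)^3\}$, the same statement holds with the bound*
$$\|\hat\Lambda-\Lambda_{0n}\|\ge n^{-11/24-\epsilon}.$$

*The $\Lambda_{0n}$ can be taken infinitely differentiable and with strictly positive derivative on $[\sigma,\tau]$.*

The number of basis functions is unrestricted in Theorem 1.

**Theorem 2** (*Rate of convergence*). *Suppose that Conditions 1–3 hold and $r>7/2$. There are nonrandom monotone bases with $O(n^{1/(2r+1)})$ continuous piecewise linear elements and order*
$$m_n=\begin{cases}O(\log n),& r\le11/2,\\ O\{(\log n)^2(\log\log n)^{C_r}\},& r>11/2,\end{cases}$$
*for which estimators exist with probability tending to one and satisfy*
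$$n^{r/(2r+1)}\|\hat\Lambda-\Lambda_0\|=O_p(1),$$
*uniformly over all counting processes obeying Condition 3. The constant $C_r$ depends only on $r$.*

For large $A$ this rate is minimax. Indeed, $\mathcal F(r,A)$ contains a Hölder ball around a linear function. Two Poisson samples with means $\Lambda_1,\Lambda_2$ in the class have Kullback–Leibler divergence $O(n\|\Lambda_1-\Lambda_2\|^2)$, so the usual argument applies (Tsybakov, 2009, §2.6).

The exponent $r/(2r+1)$ exceeds $7/16$ exactly when $r>7/2$, and exceeds $11/24$ exactly when $r>11/2$. Theorem 1 also applies along subsequences. Hence, for the bases that it covers, the two theorems give the following classification.

| Smoothness | Least order compatible with the minimax rate on $\mathcal F(r,A)$ |
|---|---|
| $7/2<r\le11/2$ | $\log n$, up to constants |
| $r>11/2$ | $(\log n)^2$, up to powers of $\log\log n$ |

## 4 Nonnegative Polynomials on a Grid

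Let $N=2^L$. Define $R_d(L)$ to be the least number of nonnegative functions on $\{0,\ldots,N-1\}$ whose nonnegative combinations include every polynomial of degree at most $d$ that is nonnegative on this set.

For $N>d$, this number is the nonnegative rank of the slack matrix of the cyclic polytope $\mathrm{conv}\{(i,i^2,\ldots,i^d):0\le i<N\}$. By the theorem of Yannakakis (1991), it equals the extension complexity, which is the least number of facets of a polytope that projects onto the given one. In this notation, Theorem 5 of Bogomolov et al. (2015) gives
$$R_d(L)\le2(2L)^{\lfloor d/2\rfloor}\qquad(2\le d<2^L).\tag{3}$$

**Theorem 3** (*Exponent two in every degree at least four*). *For each $d\ge4$ there are $c,C>0$ such that, for all large $L$,*
$$c\,\frac{L^2}{(\log L)^3}\le R_d(L)\le L^2(\log L)^C.$$

A facet polynomial of a smaller grid is not always nonnegative on a larger one, so we indicate at the end of the Appendix why these bounds also hold when $N$ is not a power of two.

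For the lower bound, an entropy argument shows that a generator can be useful near a typical point at very few scales. At each scale, however, the useful generators must distinguish that point from all distant points, and this takes nearly $L$ of them. For the upper bound, the positions of all the roots are encoded by one short hash, so that the costs of different roots are not multiplied together.

## 5 Discussion

Theorem 1 concerns uniformity over the class. It does not contradict the rate of Lu et al. (2007) at a fixed mean function with positive derivative. It shows that, for $r>7/2$, their lower bound on the derivative cannot be removed by raising the spline order to another constant, placing the knots according to the visit times, or changing the shapes of the basis functions.

Penalised criteria, knots optimised freely using the counts, and sieves with other constraints are outside the theorem. The bases in Theorem 2 establish sharpness. Their constants are large, and we make no claim about their performance in moderate samples. The exact power of $\log L$ in Theorem 3 remains open.

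## Appendix

The letters $c$ and $C$ denote positive constants that may change between occurrences, and $n$ and $L$ are taken large. The proof of Theorem 2 uses Theorem 3, whose proof uses only Lemma A1.

**Lemma A1.** *Let $N=2^L$, $X=\{0,\ldots,N-1\}$ and $e\in\{1,2\}$. Let $u_1,\ldots,u_M$ be nonnegative functions on $X$. Suppose that, for all $a_1,\ldots,a_e\in X$, some combination $\sum v_ju_j$ with $v_j\ge0$ is within $1$ of $F(y)=\prod_{i\le e}(y-a_i)^2$ throughout $X$. Then $M\ge L/3$ if $e=1$, and $M\ge cL^2/(\log L)^3$ if $e=2$.*

*Proof.* Normalise so that $\max u_j=1$. All coefficients then satisfy $v_j\le N^{2e}$.

Let $e=1$, and suppose that $\{j:u_j(x)>1/N\}=\{j:u_j(a)>1/N\}$. The combination for the root $a$ has $v_ju_j(a)\le1$. Hence $v_ju_j(x)\le N$, whether or not $j$ lies in the common set, and $(x-a)^2\le MN+1$. It follows that $N\le2^M\{1+(MN+1)^{1/2}\}$, which gives $M\ge L/3$.

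Let $e=2$. We may assume that $M\le L^2$. Define labels
$$\kappa_j(x)=\min\{\lfloor-\log_2u_j(x)\rfloor,\,4L+1\}.$$
Put $t=\lceil\log_2L\rceil+5$, and let $I_k(x)$ be the dyadic block of $2^k$ integers that contains $x$. For $a\in I_k(x)$ let
$$U_k(x,a)=\{j:\ \kappa_j(y)\ne\kappa_j(x)\text{ for all }y\in I_{k-t}(a)\}.$$

Take $x$ uniform on $X$ and $a$ uniform on $I_k(x)$. Fix $j$, and let $H_k$ be the conditional entropy of $\kappa_j(x)$ given $I_k(x)$. Given $I_k(x)$, the block $I_{k-t}(x)$ is uniform on $2^t$ values. Given also $\kappa_j(x)$, it avoids those sub-blocks in which that label does not occur; let $\pi$ be their proportion. By the symmetry of conditional mutual information,
$$H_k-H_{k-t}\ge E\{-\log(1-\pi)\}\ge E\pi=\mathrm{pr}\{j\in U_k(x,a)\}.$$
Summed over the multiples $k$ of $t$ in $[L/4,L/2]$, the left side telescopes to at most $\log(4L+2)$. Summing also over $j$, we find one such $k$ with
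$$E|U_k(x,a)|\le W:=CM(\log L)^2/L.$$

The event $|x-a|\ge2^{k-2}$ has probability at least $1/2$. By Markov's inequality, at least $N/4$ points $x$ therefore have a partner $a(x)\in I_k(x)$ with $|x-a(x)|\ge2^{k-2}$ and $|U_k\{x,a(x)\}|\le4W$. Give each such $x$ the record
$$\big\{(j,\kappa_j(x)):j\in U_k(x,a(x))\big\}.$$
There are at most $\exp(CW\log L)$ possible records.

Suppose that $x$ and $b$ have the same record and $|x-b|\ge2^k$. Take $a=a(x)$ and $F(y)=(y-a)^2(y-b)^2$. Then $F(x)\ge2^{L-4}$ and $F(b)=0$. For $y\in I_{k-t}(a)$ we have $|y-b|\le2|x-b|$, so $F(y)\le2^{6-2t}F(x)\le F(x)/(16M)$. Thus
$$F(y)+1\le F(x)/(8M),\qquad y\in I_{k-t}(a)\cup\{b\}.$$
Some $j$ has $v_ju_j(x)\ge F(x)/(2M)\ge1$. For this $j$ we have $u_j(x)\ge N^{-4}$, and $u_j(y)\le u_j(x)/4$ at all the displayed points $y$. Hence $j\in U_k(x,a)$ and $\kappa_j(b)\ne\kappa_j(x)$, which contradicts the equality of the records.

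Each record therefore belongs to at most $2^k\le N^{1/2}$ points. It follows that $W\log L\ge cL$, which is the assertion. ∎

### Proof of Theorem 1

Take $e=1$ in (a) and $e=2$ in (b), and put $b_n=n^{-(4e+3)/(8e+8)}$. We may assume that $\epsilon<1/24$. Fix $\eta\in(0,1/50)$ with $(4r+14)\eta<\epsilon$, and set
$$L=\lfloor\eta\log_2n\rfloor,\quad N=2^L,\quad k=N^4,\quad Q=k\lceil n^{1/(4e+4)}/k\rceil.$$
Write $m=m_n$. By hypothesis, $2m$ is eventually smaller than the relevant bound in Lemma A1.

*Step 1: a random mean function.* Let $\gamma_0=\min(\gamma,1/4)$, and let $J$ be the interval of length $\gamma_0/4$ at the centre of $[\sigma,\tau]$. Fix a smooth $g\ge0$ that vanishes on $J$ and equals one outside the concentric interval of length $\gamma_0/2$.

Split $J$ into $k$ equal parts, with middle halves $J_1,\ldots,J_k$. Let $\beta_i\ge0$ be rescaled copies of a fixed smooth function, supported in the $i$th part and equal to one on $J_i$. Split each $J_i$ into $Q/k$ equal *cells*, of length $h\asymp1/Q$. Then
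$$h^{2e+3/2}\asymp(Q/n)^{1/2}\asymp b_n.$$

Independently for each $i$, and independently of the visits, choose uniformly a cell of $J_i$ and one of its two outer thirds. Identify that third affinely with $(-1,N)$, and choose $a_{i1},\ldots,a_{ie}$ independently and uniformly from the points corresponding to $X$. Define
$$\Lambda_1(t)=1+\int_\sigma^t\Big\{g(s)+k^{-r}\sum_{i=1}^k\beta_i(s)\prod_{l=1}^e(s-a_{il})^2\Big\}ds,\qquad \Lambda_0(t)=\Lambda_1(t)+\frac{t-\sigma}n,$$
and let $\Lambda_0$ be linear on $[0,\sigma]$. On $[\sigma,\tau]$, the derivatives of $\Lambda_0$ up to order $\lceil r\rceil$ are uniformly bounded, and $\Lambda_0'>0$. Increments over intervals of length $\gamma_0$ are at least $\gamma_0/2$. Hence $\Lambda_0\in\mathcal F(r,A)$ for large $A$. By averaging, it suffices to prove the conclusion for this random $\Lambda_0$.

For a given basis, call a cell *rich* if each open outer third contains at least $m$ knots, counted with multiplicity. Call it *poor* otherwise. A window has at most $m-1$ knots in its interior. Therefore a window that meets the middle third of a rich cell lies in that cell. A poor cell has an open outer third that meets at most $2m-1$ windows.

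*Step 2: bases with at least $Q/N$ poor cells.* Consider such an outer third, in the coordinate $y\in(-1,N)$, and suppose that it was chosen in Step 1. On it, $\Lambda_1=\alpha\Phi$, where $\Phi'=F$ as in Lemma A1 and $\alpha=k^{-r}\{h/(3N+3)\}^{2e+1}$.

For $x\in X$, let $\psi_x$ be the triangular probability density centred at $x$ with half-width $N^{-4}$. Put $u_j(x)=\int\psi_x\,d\phi_j$. At most $2m-1$ of these functions are nonzero. If a member $\Lambda$ of the sieve has $\|\Lambda/\alpha-\Phi\|_{L_2(-1,N)}\le N^{-7}$, integration by parts gives
$$\Big|\alpha^{-1}\!\int\psi_x\,d\Lambda-F(x)\Big|\le\|\psi_x'\|_{L_2}N^{-7}+N^{-4}\sup|F'|\le\frac{\sqrt2+4}N\le1.$$
By Lemma A1, there is a choice of the roots for which no such $\Lambda$ exists. For that choice, every member of the sieve satisfies
$$\|\Lambda-\Lambda_0\|\ge cN^{-4r-13}h^{2e+3/2}-C/n\ge n^{-\epsilon}b_n.\tag{A.1}$$

Condition on the visit times, and let $p_i$ be the proportion of poor cells in $J_i$. Such a choice is made in $J_i$ with probability at least $p_i/(2N^2)$. Since $\sum p_i\ge k/N$, the probability that none is made is at most $\exp(-N/2)$. As $B_n\exp(-N/2)\to0$, inequality (A.1) holds simultaneously for all these bases with probability tending to one.

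*Step 3: the cumulative score.* Let $V_j=(-\infty,T_j]$ for the pseudolikelihood. Let $V_j=(T_{j-1},T_j]$ for the likelihood, with $T_0=-\infty$. Put
$$z_j=\Delta_j\mathbb N/\Delta_j\Lambda_0-1,\qquad S(t)=\mathbb P_n\sum_jz_j1(t\in V_j).$$
For $t<t'$,
$$S(t)-S(t')=\mathbb P_n\sum_j\xi_j1(t\le T_j<t'),$$
where $\xi_j=z_j$ for the pseudolikelihood, and $\xi_j=z_j-z_{j+1}$ with $z_{K+1}=0$ for the likelihood. Given $\Lambda_0$ and the visits, $\xi_j$ has mean zero, variance in $[c,C]$ and bounded third absolute moment. Each subject has at most one visit in $J$.

Let $w=\lceil\log n\rceil$. Inside the $J_i$, fix at least $Q/(4w)$ nonoverlapping runs of $w+1$ consecutive cells. Call a run *good* if all values of $S$ on one of its end cells exceed all values on the other by at least $(h/n)^{1/2}$.

The difference of $S$ between the left endpoints of the two end cells has standard deviation of order $(wh/n)^{1/2}$. By the Berry–Esseen inequality it is asymptotically normal, uniformly over runs and over $\Lambda_0$. By Kolmogorov's maximal inequality, applied given the visits, the oscillation of $S$ on a cell is $O_p\{(h/n)^{1/2}\}$. Each run is therefore good with probability tending uniformly to one. By Markov's inequality, at least half of the runs are good with probability tending to one. This event does not involve the bases.

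*Step 4: bases with fewer than $Q/N$ poor cells.* We may suppose that $\|\hat\Lambda-\Lambda_0\|\le n^{-1/4}$. On each $J_i$, the function $\Lambda_1$ is a polynomial of degree $2e+1$ with leading coefficient $k^{-r}/(2e+1)$. If $\hat\Lambda$ is constant on the middle third of some cell, it therefore satisfies (A.1).

Otherwise, every rich cell contains the window of some $\phi_j$ with a positive coefficient in $\hat\Lambda$. Define $\hat z_j$ and $\hat S$ by replacing $\Lambda_0$ with $\hat\Lambda$, taking $0/0=0$. The score equation for that coefficient is $\int\hat S\,d\phi_j=0$. Thus $\hat S$ takes a nonnegative and a nonpositive value in every rich cell.

It follows that $\hat S-S$ has variation at least $(h/n)^{1/2}$ on each good run whose end cells are rich. Since $Q/N=o(Q/w)$, its total variation on $J$ satisfies
$$\mathrm{TV}_J(\hat S-S)\ge c(Q/w)(h/n)^{1/2}\ge cb_n/\log n.\tag{A.2}$$

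Only intervals $V_j$ with an endpoint in $J$ contribute to this variation. Each contains a subinterval of $[\sigma+1/5,\tau-1/5]$ of length $\gamma_0$. Since $\hat\Lambda$ is monotone and $\Lambda_0$ is Lipschitz, our bound on $\|\hat\Lambda-\Lambda_0\|$ makes the difference uniformly small there. Hence $\Delta_j\hat\Lambda\ge\gamma_0/4$ for these $j$. With $\zeta=\min(1,|\hat\Lambda-\Lambda_0|)$, we obtain
$$\mathrm{TV}_J(\hat S-S)\le C\,\mathbb P_n\Big\{\mathbb N(\tau)\sum_j\zeta(T_j)\Big\}.$$

The variation of $\zeta$ is at most $2A+1$. The weighted empirical distribution function $\mathbb P_n\{\mathbb N(\tau)\sum_j1(T_j\le t)\}$ is uniformly within $O_p(n^{-1/2})$ of its mean (van der Vaart & Wellner, 1996, Theorem 2.14.1). Integration by parts now gives
$$\mathrm{TV}_J(\hat S-S)\le C\|\hat\Lambda-\Lambda_0\|+O_p(n^{-1/2}),$$
with a remainder that is the same for all bases and estimators. Together with (A.2), this yields $\|\hat\Lambda-\Lambda_0\|\ge cb_n/\log n\ge n^{-\epsilon}b_n$, with probability tending to one. ∎

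### Proof of Theorem 2

We first find polynomial minorants that are themselves nonnegative.

**Lemma A2.** *Let $f\ge0$ on a compact interval $I$. Suppose that $f^{(d)}$ is Hölder continuous with exponent $s-d\in(0,1]$ and constant $A$. There is a polynomial $p$ of degree at most $d$ such that $\max(0,f-A|I|^s)\le p\le f$ on $I$.*

*Proof.* Put $a=A|I|^s$. The constraints at each point define a closed convex subset of $\mathbb R^{d+1}$, and any $d+1$ of these sets have compact intersection. By Helly's theorem, it suffices to satisfy the constraints at arbitrary points $x_0<\cdots<x_{d+1}$.

Let $w_i=\pm\prod_{j\ne i}(x_i-x_j)^{-1}$, with a common sign chosen so that $G=\sum w_if(x_i)\ge0$. A vector $y$ consists of the values of a polynomial of degree at most $d$ exactly when $\sum w_iy_i=0$. With $b=x_{d+1}-x_0$, the recursion and mean value theorem for divided differences give $G\le Ab^{s-d-1}$. Also $|w_i|\ge b^{-d-1}$. Hence $G\le a|w_i|$ for every $i$.

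Set $y_i=\max\{0,f(x_i)-a\}$ if $w_i>0$, and $y_i=f(x_i)$ otherwise. If $f(x_i)\ge a$ for some $i$ with $w_i>0$, then $\sum w_jy_j\le G-aw_i\le0$. If there is no such $i$, every term $w_jy_j$ is nonpositive. In both cases the sum vanishes somewhere on the segment joining $y$ to $\{f(x_i)\}$, and every point of that segment satisfies the constraints. ∎

*Step 1: a nonnegative expansion.* Let $f=\Lambda_0'$, $s=r-1$, $d=\lceil r\rceil-2$ and $h=2^{-H}\asymp n^{-1/(2r+1)}$, with $H$ an integer. Apply Lemma A2 on $[\sigma,\tau]$, subtract the minorant, and repeat on each half. Subtracting a polynomial of degree at most $d$ does not alter the Hölder constant. Apart from endpoints, we obtain
$$f=\sum_{|I|\ge h}p_I1_I+f_0,\qquad0\le p_I\le C|I|^s\ \text{on }I,\qquad0\le f_0\le Ah^s,\tag{A.3}$$
where $I$ runs over the dyadic subintervals of $[\sigma,\tau]$.

*Step 2: the basis.* Let $\mathcal G(I,d,L)$ be a family attaining $R_d(L)$, regarded as step functions on $2^L$ equal subintervals of $I$. Let $p\ge0$ on $I$ have degree at most $d$. Its averages over the subintervals are nonnegative, and form a polynomial of degree at most $d$ in the index. The averaged function $\bar p$ therefore lies in the cone generated by $\mathcal G(I,d,L)$. The primitive of $(p-\bar p)1_I$ vanishes outside $I$ and is bounded by
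$$2^{-L}|I|\sup_Ip.\tag{A.4}$$

Put $M=H$ if $r\le11/2$. Otherwise put $M=H^2(\log H)^C$, with $C$ from Theorem 3. Let $j^*=\lceil\log_2M\rceil$, and call the dyadic intervals of length $b=2^{j^*}h$ *blocks*.

For each $I$ of length $2^jh$ with $0\le j<j^*$, include $\mathcal G\{I,d,\lceil(r+1)j\rceil\}$, which has at most $C(1+j)^3$ elements. These families contribute $O(M)$ functions to each block. By (A.4), they approximate the primitive of the corresponding terms of (A.3) uniformly within
$$C\sum_j2^{-(r+1)j}(2^jh)^r\le Ch^r.$$
The constants included at $j=0$ approximate the primitive of $f_0$ to the same accuracy.

It remains to treat the terms with $|I|\ge b$. On each block $B$, their sum is a nonnegative polynomial bounded by $A$. If $r\le5$ or $r>11/2$, include $\mathcal G(B,d,\lceil rH\rceil)$. It has $O(M)$ elements, by (3) or Theorem 3 respectively, and the error is again $O(h^r)$.

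If $5<r\le11/2$, then $d=4$. Let $\theta\in[0,1]$ be the affine coordinate on $B$. Include instead the following $O(H)$ functions:

- the family $\mathcal G(B,3,\lceil rH\rceil)$;
- the family $\mathcal G(B,4,\lceil H^{1/3}\rceil)$;
- the averages of $1$, $\theta^i$ and $1-\theta^i$, for $1\le i\le4$, over $2^{\lceil rH\rceil}$ equal subintervals.

Suppose that $B\subset I$ is at distance at least $8b$ from all complex roots of $p_I$. As $(9/8)^4<2$, the constant coefficient of $p_I$ in $\theta$ is at least the sum of the absolute values of the others. Thus $p_I$ is a nonnegative combination of $1$, $\theta^i$ and $1-\theta^i$ on $B$.

Only $O(1)$ other blocks lie in $I$. On each, Lemma A2 and the bound $|p_I^{(4)}|\le C|I|^{r-5}$ split $p_I$ into a nonnegative cubic and a nonnegative quartic bounded by $C|I|^{r-5}b^4$. We approximate these quartics using the second family. For each value of $|I|$, the resulting errors are supported on a set of measure $O(b/|I|)$. Their $L_2$ norm is at most
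$$C2^{-H^{1/3}}|I|^{r-11/2}b^{11/2}\le C2^{-H^{1/3}}b^r.$$
The sum over at most $H+1$ scales is $o(h^r)$, since $b\le2Hh$, and the uniform norm of these errors tends to zero. All other pieces contribute $O(h^r)$ in total, by (A.4).

Normalise and integrate the selected functions. Every block carries the same number $m=O(M)$ of them. Repeating each block endpoint $m$ times as a knot gives a monotone basis of order $m$, with $q=O(1/h)$ elements. Taking $\alpha_0=\Lambda_0(\sigma)$, we have found $\Lambda^*$ in its sieve with
$$\|\Lambda^*-\Lambda_0\|\le Ch^r,\qquad\|\Lambda^*-\Lambda_0\|_\infty=o(1).$$

*Step 3: the stochastic error.* The span $\mathcal V$ of the sieve consists of piecewise linear functions on a regular grid of mesh at least $\delta=h^{r+1}/2$. Hence $\|\psi\|_\infty^2\le C\|\psi\|^2/\delta$ on $\mathcal V$. Equivalently, an orthonormal basis $(\psi_a)$ of $\mathcal V$ satisfies $\sum_a\psi_a^2\le C/\delta$.

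Fix $Z>0$ and let $\psi\in\mathcal V$ have $\|\psi\|\le Zh^r$. Then $\|\psi\|_\infty=o(1)$, while $c\le\Delta_j\Lambda^*\le C$. Consequently
$$l_n(\Lambda^*+\psi)-l_n(\Lambda^*)\le\mathbb P_n\sum_j\Big(\frac{\Delta_j\mathbb N}{\Delta_j\Lambda^*}-1\Big)\Delta_j\psi-c\,\mathbb P_n\sum_j\Delta_j\mathbb N\,(\Delta_j\psi)^2.$$

The linear form has mean at most $Ch^r\|\psi\|$. Expanding in the $\psi_a$ shows that its centred version has expected squared norm at most $Cq/n=O(h^{2r})$. The quadratic form has mean at least $c\|\psi\|^2$, because $\Delta_j\Lambda_0\ge1/A$ and $K$ is bounded. Its centred matrix has expected squared Frobenius norm at most
$$\frac Cn\int\Big(\sum_a\psi_a^2\Big)^2d\mu\le\frac{Cq}{n\delta}=O(h^{r-1}).$$

On the sphere $\|\psi\|=Zh^r$, the difference of criteria is therefore at most $h^{2r}[Z\,O_p(1)-\{c-o_p(1)\}Z^2]$, uniformly in $\psi$. For large $Z$ this is negative with probability arbitrarily close to one. The sieve is closed and convex, and $l_n$ is concave on it. On this event, maximisers therefore exist and lie within $Zh^r$ of $\Lambda^*$. All bounds are uniform under Condition 3. ∎

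### Proof of Theorem 3

The lower bound follows from Lemma A1. For the upper bound, rescale the grid to $X=\{i/N:0\le i<N\}$. The polynomials of degree at most $d$ that are nonnegative on $X$ form a pointed polyhedral cone. Each extreme ray has $d$ distinct roots in $X$. It therefore suffices to represent on $X$ every function
$$F(x)=\prod_{i=1}^d|x-a_i|,\qquad a_i\in X,$$
that agrees on $X$ with one of the polynomials $\pm\prod(x-a_i)$. We work on $[0,1)$, and restrict to $X$ when asserting membership of a cone. Constants may depend on $d$. Put
$$D=10d+4,\qquad L'=(3d+3)(L+2)+D,\qquad\lambda_\ell=4^{-(d+1)\ell}.$$

*Step 1: covering the sublevel sets.* A *cell* of level $k$ is now a half-open dyadic interval $v\subset[0,1)$ of length $|v|=2^{-k}$. Write $k_v$ for its level. Call $v$ *near* a root $a_i$ if $\mathrm{dist}(a_i,v)<|v|$. Each level has at most $3d$ cells near roots, and the ancestors of a cell near $a_i$ are also near $a_i$. Define
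$$\rho(v)=\prod_i\{|v|+\mathrm{dist}(a_i,v)\}.$$
Then $F\le\rho(v)$ on $v$, and $\rho$ is monotone under inclusion. If $u\subset v$ and $k_u-k_v=j$, then
$$\rho(u)\ge2^{-dj}\rho(v),\qquad\text{and}\qquad\rho(u)\le2^{1-j}\rho(v)\ \text{ if $u$ is near a root}.\tag{A.5}$$

Among the maximal cells with $\rho(v)\le\lambda_{\ell-1}/2$, let $\mathcal C_\ell$ consist of those that meet $\{F<2\lambda_\ell\}$. These cells are disjoint. They cover $\{F<2\lambda_\ell\}$, because $\rho(v)\to F(x)$ as $v$ shrinks to $x$. Also $\mathcal C_0=\{[0,1)\}$. For $\ell\ge1$, maximality gives
$$2^{-d-1}\lambda_{\ell-1}<\rho(v)\le\lambda_{\ell-1}/2\qquad(v\in\mathcal C_\ell).\tag{A.6}$$

Every $v\in\mathcal C_\ell$ is near a root, since otherwise $F\ge2^{-d}\rho(v)>2\lambda_\ell$ on $v$. Every $u\in\mathcal C_{\ell+1}$ lies in some $v\in\mathcal C_\ell$, and (A.5) and (A.6) give
$$k_u-k_v\le3d+3.\tag{A.7}$$
In particular, the cells of $\mathcal C_\ell$ have level at most $L'-D$ for $\ell\le L+2$.

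*Step 2: checkpoint levels.* Let $\nu(j)$ be the largest power of two dividing $j$. For distinct roots $a,a'$, let $\beta(a,a')$ be the least integer $\beta$ with $2^{-\beta}\le|a-a'|/4$. Put $\beta(a,a)=\infty$.

Starting at each finite $\beta(a,a')$, form a chain by iterating $j\mapsto j+\nu(j)$. This is the indexing rule of Fenwick (1994). The value of $\nu$ at least doubles at each step. Hence the union $\mathcal B$ of these chains, restricted to $[1,L']$, has $O(\log L)$ elements. For $0\le k\le L'-D$ define
$$\mathcal D_k=\{j:1\le j\le k+D,\ k-j\le D\nu(j)\},\qquad\mathcal A_k=\{j\in\mathcal D_k:j\in\mathcal B\text{ or }j\ge k-D\}.$$

The set $\mathcal D_k$ does not depend on $F$. It has $O(\log L)$ elements, since each value of $\nu$ contributes $O(1)$ of them.

The set $\mathcal A_k$ has at most $C_1=C_1(d)$ elements. To see this, let $j_1<\cdots<j_p\le k$ be consecutive members of a chain, with $p\ge2$ and $j_1\in\mathcal D_k$. Then $2^{p-2}\nu(j_1)\le k-j_1\le D\nu(j_1)$, so $p$ is bounded. The definitions also give
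$$\mathcal A_{k'}\cap[1,k+D]\subset\mathcal A_k\qquad(k\le k').\tag{A.8}$$

*Step 3: hashes and generators.* We use linear hashing (Carter & Wegman, 1979), with the number of seeds reduced by a union bound as in Newman (1991). Let $x_1,x_2,\ldots$ be the binary digits of $x$, using the terminating expansion when there is one. For $\omega\in(\mathbb Z/P\mathbb Z)^{L'}$ put
$$Y_j(x)=\Big(\sum_{i\le j}\omega_ix_i\bmod P,\ \ \lfloor2^jx\rfloor\bmod16\Big).$$
The value $Y_j$ determines $x_j$, and is determined by $Y_{j-1}$ and $x_j$. It is constant on cells of level at least $j$.

For uniformly random $\omega$, two distinct cells of level $j$ have equal $Y_j$ with probability at most $1/P$. Take $P=\lceil C\log L\rceil$ with $C$ large. Then, with probability at least $1/2$,
$$\text{for every }j\in\mathcal B,\ Y_j\text{ is injective on the level-}j\text{ cells near roots}.\tag{A.9}$$
There are at most $2^{dL}$ tuples of roots. A union bound therefore gives a fixed set $\Omega$ of at most $dL+1$ vectors such that every tuple satisfies (A.9) for some $\omega\in\Omega$.

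Let $\theta_k(x)$ be the fractional part of $2^kx$. Let $\mathcal K$ be the cone on $X$ generated by the nonnegative functions
$$1\{Y_j(x)=y_j\text{ for all }j\in\mathcal A\}\ g\{\theta_{k+D}(x)\}.$$
Here $\omega\in\Omega$, $0\le k\le L'-D$, and $\mathcal A\subset\mathcal D_k$ has at most $C_1$ elements. The values $y_j$ are arbitrary, and $g(\theta)$ is one of $1,\theta^i,1-\theta^i$ with $1\le i\le d$. These functions do not depend on $F$, and their number is at most $L^2(\log L)^C$. It remains to show that $F\in\mathcal K$.

Fix $\omega\in\Omega$ satisfying (A.9) for $F$. Call a level set of the vector $(Y_j)_{j\in\mathcal A_k}$ a *$k$-atom*. Every nonnegative function that is constant on $k$-atoms belongs to $\mathcal K$.

*Step 4: separation.* Let $v\ne v'$ belong to $\mathcal C_\ell$, where $\ell\le L+1$, with levels $k\le k'$. We claim that some $j\le k$ satisfies
$$Y_j(v)\ne Y_j(v'),\qquad j\in\mathcal A_i\ \text{ for all }k\le i\le k'+3d+3.\tag{A.10}$$

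Let $v$ and $v'$ be near $a$ and $a'$, respectively. Put $\beta=\beta(a,a')$ and $j_0=\min(k,\beta)$, and let $w,w'$ be the ancestors of $v,v'$ at level $j_0$. Since $|a-a'|<8\cdot2^{-j_0}$, the indices of $w$ and $w'$ differ by less than $11$. Hence $\rho(w')\le12^d\rho(w)$. By (A.5) and (A.6),
$$2^{-d(k-j_0)}\rho(w)\le\rho(v)\le2^d\rho(v')\le2^{5d+1-(k'-j_0)}\rho(w).$$
Thus
$$k'-j_0\le d(k-j_0)+5d+1.\tag{A.11}$$

If $k\le\beta$, take $j=k$. The cells $w=v$ and $w'$ are distinct, so their indices differ modulo $16$. By (A.11), $i-j\le8d+4\le D$ throughout the range in (A.10). This proves the claim in this case.

If $k>\beta$, let $j$ be the last member not exceeding $k$ of the chain starting at $\beta$. No cell of level $j$ is near both $a$ and $a'$, so (A.9) gives $Y_j(v)\ne Y_j(v')$. Moreover, $k-j<\nu(j)$ and $j-\beta<\nu(j)$. By (A.11),
$$i-j\le2d\,\nu(j)+8d+4\le D\nu(j),$$
which proves (A.10).

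*Step 5: surrogate indicators.* For each cell $v$ let
$$E_v(x)=1\{Y_j(x)=Y_j(v)\text{ for all }j\in\mathcal A_{k_v},\ j\le k_v\}.$$
Fix $\ell\le L+1$. For $v\in\mathcal C_\ell$, let $W_v$ be the maximum of $E_v$ and all $E_u$ with $u\in\mathcal C_{\ell+1}$ and $u\subset v$. By (A.7) and (A.8), all these indicators are constant on $k_v$-atoms. By (A.10), the $W_v$ have disjoint supports. We claim that
$$1-\sum_{v\in\mathcal C_\ell}W_v\in\mathcal K.\tag{A.12}$$

For $k\ge k_v$ set $W_v^k=W_v$. For $k<k_v$, obtain $W_v^k$ by deleting all conditions on $Y_j$ with $j>k$ from the indicators that define $W_v$. As $k$ increases from $-1$, the function $\max_vW_v^k$ decreases from $1$ to $\sum_vW_v$.

If $k_v<k\le k_{v'}$, the separating level in (A.10) is at most $k-1$, so $W_vW_{v'}^{k-1}=0$. Therefore
$$\max_vW_v^{k-1}-\max_vW_v^k=\max_{v:k_v\ge k}W_v^{k-1}-\max_{v:k_v\ge k}W_v^k.$$
The right side is nonnegative, and is constant on $k$-atoms by (A.8). Summing over $0\le k\le\max_v k_v$ proves (A.12).

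Let $\pi_vx$ be the point obtained by overwriting the first $k_v$ digits of $x$ with those of $v$. If $u\in\mathcal C_{\ell+1}$ lies in $v\in\mathcal C_\ell$ and $E_v(x)=1$, then
$$E_u(x)=1\iff\pi_vx\in u,\qquad\text{and in that case }\pi_ux=\pi_vx.\tag{A.13}$$
Indeed, the recursion for $Y_j$ shows that $Y_j(x)=Y_j(\pi_vx)$ for $j\ge k_v$. By (A.8), the same equality holds for the smaller members of $\mathcal A_{k_u}$. Thus $E_u(x)=E_u(\pi_vx)$. On $v$, the function $E_u$ is exactly the indicator of $u$, because by (A.7) it checks every digit from $k_v+1$ to $k_u$.

*Step 6: a telescoping sum.* For $0\le\ell\le L+1$ define
$$G_\ell(x)=\sum_{v\in\mathcal C_\ell}E_v(x)F(\pi_vx)+\lambda_\ell\Big\{1-\sum_{v\in\mathcal C_\ell}E_v(x)\Big\}.$$
Then $G_0=F$. We show that $G_\ell-G_{\ell+1}\in\mathcal K$ for $\ell\le L$.

Where all the $W_v$ vanish, the difference equals $\lambda_\ell-\lambda_{\ell+1}$. That part lies in $\mathcal K$ by (A.12). On a $k_v$-atom where $W_v=1$, there are three possibilities. In each, $u$ denotes a cell of $\mathcal C_{\ell+1}$ contained in $v$.

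1. If $E_v=1$ and some $E_u=1$, the difference is zero by (A.13).
2. If $E_v=1$ and all $E_u=0$, it is $F(\pi_vx)-\lambda_{\ell+1}$. By (A.13), $\pi_vx$ lies in no cell of $\mathcal C_{\ell+1}$, so the difference is at least $\lambda_{\ell+1}$.
3. If $E_v=0$ and some $E_u=1$, it is $\lambda_\ell-F(\pi_ux)\ge\lambda_\ell/2\ge\lambda_{\ell+1}$.

The digits in positions $k_v+1,\ldots,k_v+D$ are fixed on the atom. In cases 2 and 3, the argument of $F$ is therefore $y+2^{-D}|v|\theta$, where $\theta=\theta_{k_v+D}(x)$ and $y\in v$ is a fixed multiple of $2^{-D}|v|$.

If $k_v+D>L$, then $\theta=0$ on $X$, and the difference is a nonnegative constant on the grid points of the atom. Otherwise the argument belongs to $X$ whenever $x$ does. The difference then agrees on those grid points with a polynomial in $\theta$ of degree at most $d$. The absolute values of its nonconstant coefficients sum to at most
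$$\{(1+2^{-D})^d-1\}\rho(v)\le2^{d-D}\lambda_{\ell-1}/2\le\lambda_{\ell+1}/2.$$
If the atom meets $X$, the constant coefficient is consequently at least $\lambda_{\ell+1}/2$. The polynomial is then a nonnegative combination of $1$, $\theta^i$ and $1-\theta^i$. Thus every atom contributes a member of $\mathcal K$, and $G_\ell-G_{\ell+1}\in\mathcal K$.

Finally, $v\in\mathcal C_{L+1}$ implies $|v|^d\le\rho(v)\le2^{-dL}$. Hence $k_v\ge L$, and $\pi_vx$ is constant on $X$. On $X$, the function $G_{L+1}$ is thus a nonnegative constant on each $k_v$-atom with $W_v=1$, and equals $\lambda_{L+1}$ elsewhere. By (A.12) it belongs to $\mathcal K$. Therefore
$$F=\sum_{\ell=0}^L(G_\ell-G_{\ell+1})+G_{L+1}\in\mathcal K.\qquad∎$$

*Grids of arbitrary size.* For a grid of $N$ points with $N$ arbitrary, the lower bound follows by applying Lemma A1 to the first $2^{\lfloor\log_2N\rfloor}$ points. For the upper bound, cover the grid by its first and last $2^L$ points, where $L=\lfloor\log_2N\rfloor$. Take the generators of the first subgrid, extended by zero. Add those of the second, set to zero on the first. These $2R_d(L)$ functions generate every polynomial of degree at most $d$ that is nonnegative on the whole grid.
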